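# Learning Efficiently with End-to-End Feedback: The Value of Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for linear bandits that adapts to the structure of every action set, while accessing the set only through linear optimization. Even against an adaptive adversary, its regret is within a polylogarithmic factor of the *hereditary minimax regret*: the regret that no algorithm, efficient or not, can avoid in a stochastic environment on the hardest subset of the actions. We determine this benchmark, up to logarithms, in terms of covering numbers of quotients of the action set. In particular, stochastic and adversarial linear bandits have the same hereditary complexity. For every packing family, such as the matchings of an arbitrary graph, the algorithm is nearly minimax optimal against adaptive adversaries on the family itself. For general sets, we show that oracle-efficient algorithms cannot match the benchmark without subsets.

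## 1 Introduction

Consider a source that repeatedly sends a packet through a network with unknown link delays, and observes only the total delay of the path it used. This is the situation in an overlay network whose interior nodes report nothing. It is a linear bandit problem whose actions are the incidence vectors of paths. Scheduling a matching with only aggregate throughput feedback is another example. In both cases there can be exponentially many actions, but a linear function is easy to optimize over them.

Zhu and Modiano [ZM18] asked how such structure can be used to learn efficiently and near-optimally. They gave routing algorithms with worst case regret $\tilde O(d\sqrt T)$ over $T$ rounds in dimension $d$, and recorded the general combinatorial and linear problem as open.

For a general action set $A$, the standard guarantees are $\tilde O(d\sqrt T)$ and $O(\sqrt{dT\ln|A|})$ [DHK07, BCK12]. They are nearly optimal for the worst set of a given dimension and size, but can be polynomially loose for the set at hand. The same holds for the recent efficient algorithms of [MFJ+25, Wei26, Gop26]. How the optimal regret depends on the action set is itself a long-standing question [LS20, BG23]. This leads us to ask:

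*Which property of an action set governs its regret, and can one efficient algorithm exploit that property on every action set?*

We answer both parts for the hereditary minimax regret, the largest minimax regret of a subset of $A$. In routing, a subset is a list of permitted routes. Our contributions are as follows.

- We define a complexity $\Gamma(A)$. Roughly, $\Gamma^2$ is the maximum over $k$ of $k$ times the number of bits needed to describe an action modulo the best subspace of dimension below $k$.
- We give one oracle-efficient algorithm with regret $\tilde O(\Gamma(A)\sqrt T)$ against adaptive adversaries on every compact $A$. It never computes $\Gamma$ or the subspaces (Theorem 2).
- We show that every $A$ has a subset on which every algorithm incurs regret $\tilde\Omega(\min\{T,\Gamma(A)\sqrt T\})$ in a *stochastic* environment (Theorem 5).
- For packing families, we determine the adversarial minimax regret of $A$ itself (Theorem 7). We also show that oracle-efficient algorithms cannot be near-optimal on $A$ itself in general (Proposition 8).

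Sections 2 and 3 define the model and the complexity. Sections 4 and 5 give the upper and lower bounds, and Section 6 examines the role of subsets. Section 7 discusses earlier work and Section 8 concludes. Proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $|v|_M^2=v^\top Mv$, and $\preceq$ for the positive semidefinite order. $\mathrm{KL}$ denotes relative entropy. We put $L=\ln T$. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. A tilde also hides logarithms.

### 2.2 Model

The action set $A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. Otherwise we work in its span, which can be found by linear optimization as in [ZM18, Section 6]. We assume $T\ge\max\{d,2\}$ and use rewards, that is, negated delays. A vector $\theta$ is *admissible* for $A$ if $|\langle\theta,a\rangle|\le1$ for all $a\in A$.

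In round $t$, the environment picks an admissible $\theta_t$, possibly depending on the past. The learner then draws $a_t\in A$ and observes
$$y_t=\langle\theta_t,a_t\rangle+\eta_t,$$
where $\eta_t$ is conditionally centered and 1-sub-Gaussian. The regret is
$$\sup_{x\in A}\ \mathbb E\sum_{t=1}^T\langle\theta_t,x-a_t\rangle .$$

An environment is *stochastic* if $\theta_t$ is constant and the $\eta_t$ are independent standard Gaussians. Let $R_T^{\rm sto}(A)$ and $R_T^{\rm adv}(A)$ be the minimax regrets over stochastic environments and over all environments. The *hereditary minimax regret* is
$$R^{\rm her}_T(A)=\sup_{A'\subseteq A}R^{\rm sto}_T(A').$$
Here each nonempty compact $A'$ is a problem in its own right: the learner knows $A'$, and admissibility refers to $A'$.

An *oracle* returns a maximizer of $\langle w,\cdot\rangle$ over $A$ for any $w$. An algorithm is *oracle-efficient* if it accesses $A$ only through the oracle and uses $\mathrm{poly}(d,T)$ oracle calls, real arithmetic operations and random draws.

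### 2.3 Design Challenges and Solution Strategies

There are two obstacles.

- **Hidden structure.** An action set may be rich in a few directions and simple in all others, and the oracle does not say which are which. We use a Gaussian perturbation whose cost can be split along any chain of subspaces. The subspaces are then needed only in the analysis.
- **Adaptive exploration.** In a stochastic environment, a learner may locate the rewarding part of $A$ long before it can identify a good action there. Our lower bound prevents this with decoy signals that point to actions missing from the subset.

## 3 Exploration Basis and Quotient Entropy

**Proposition 1** ([AK04]). *With polynomially many operations and oracle calls, one can find $d$ actions such that every action is a linear combination of them with coefficients in $[-2,2]$.*

We use these actions as coordinates, so that
$$e_1,\dots,e_d\in A\subseteq[-2,2]^d .$$
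Let $B_A=\mathrm{conv}(A\cup-A)$. It contains the Euclidean ball of radius $1/\sqrt d$ and lies in the ball of radius $2\sqrt d$.

**Definition.** Put $\delta=T^{-24}$. For a subspace $U$, let $\mathcal N(A/U)$ be the least number of translates of $U+\delta B_A$ that cover $A$. The *quotient entropies* and the *complexity* of $A$ are
$$H_k=\min_{\dim U<k}\ln\mathcal N(A/U),\qquad \Gamma(A)=\max_{1\le k\le d}\sqrt{k(1+H_k)} .$$

These quantities do not depend on the coordinates. We always have
$$\sqrt d\le\Gamma\le\sqrt{d(1+\ln|A|)},\qquad \Gamma=O(d\sqrt L).$$
Thus a regret of $\tilde O(\Gamma\sqrt T)$ includes both standard rates.

## 4 Perturbed-Leader Algorithm

### 4.1 Design Intuitions

We follow a perturbed leader whose Gaussian perturbation grows with the variance of past reward estimates. This principle, and its analysis by an elliptical potential, appear in [Wei26].

Our key observation is that a perturbation vanishing on a subspace $U$ cannot change the best action within a coset of $U$. It only selects the coset, so its cost is controlled by the entropy of $A/U$. The remaining perturbation is controlled by an elliptical potential of dimension $\dim U$. We apply this at every dyadic dimension.

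Two devices keep the updates small. One is a small amount of optimally designed exploration. The other is a *virtual step*, which enlarges the perturbation without playing a round.

### 4.2 Design Details

If $T<4d$, any policy has regret at most $2T\le4\Gamma\sqrt T$. So assume $T\ge4d$. For a large constant $C_0$, set
$$\ell=\lceil C_0L\rceil,\qquad\kappa=d/T,\qquad\varepsilon=\kappa/\ell^3 .$$
Let $\mu$ be uniform on $e_1,\dots,e_d$.

**Algorithm 1.** Start with $w=0$ and $\Sigma=T^{-2}I$. Repeat until $T$ rounds have been played.

1. Call the oracle at $w+Z$ for $32T^4\ell$ independent draws $Z\sim N(0,\Sigma)$. Let $\hat p$ be the empirical law of the answers. Let $\mathcal S$ consist of the answers and $e_1,\dots,e_d$.
2. For a distribution $q$ on $\mathcal S$, define
$$p=(1-2\kappa)\hat p+\kappa\mu+\kappa q,\qquad V=\mathbb E_{a\sim p}\,aa^\top,\qquad f=\mathrm{tr}(\Sigma^{-1}V^{-1}).$$
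Choose $q$ so that
$$\max_{a\in\mathcal S}|V^{-1}a|^2_{\Sigma^{-1}}\le 2f/\kappa.\tag{1}$$
3. If $f>\varepsilon$, take a virtual step: set $\Delta=(\varepsilon/f)V^{-1}$.
4. Otherwise play $a\sim p$, observe $y$, add $V^{-1}ay$ to $w$, and set $\Delta=V^{-1}$.
5. Add $\Delta$ to $\Sigma$.

### 4.3 Regret Analysis

**Theorem 2.** *Algorithm 1 is oracle-efficient. On every action set and in every environment, its regret is*
$$O\big(\Gamma(A)\sqrt T\,\ln^4T\big).$$

*Proof.* See Appendix A.1. ∎

## 5 A Matching Stochastic Lower Bound

### 5.1 Gaussian-Like Clusters

We first find distributions on $A$ that behave like Gaussians under quadratic tests. Fix $\sigma>0$. For a finitely supported distribution $q$ with mean $m_q$ and covariance $C_q$, put
$$N_q=N(m_q,C_q+\sigma^2I),\qquad D(q)=\tfrac12\ln\det(I+C_q/\sigma^2).$$
The moments may be computed after any fixed linear projection.

**Lemma 3.** *Let $p$ be finitely supported and $\beta>0$. If $q_*$ minimizes $D(q)+\beta\,\mathrm{KL}(q\|p)$, then every $q$ satisfies*
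$$\mathrm{KL}(N_q\|N_{q_*})\le\beta\,\mathrm{KL}(q\|q_*).$$

*Proof.* Let
$$\Xi(q)=D(q)+\mathrm{KL}(N_q\|N_{q_*})+\beta\,\mathrm{KL}(q\|p).$$
Up to a constant, the first two terms sum to the cross-entropy of $N_q$ relative to $N_{q_*}$, which is affine in $q$. Since $q_*$ minimizes $\Xi$, the Gibbs variational identity gives $\Xi(q)-\Xi(q_*)=\beta\,\mathrm{KL}(q\|q_*)$. By the definition of $q_*$, the left side is at least $\mathrm{KL}(N_q\|N_{q_*})$. ∎

Large quotient entropy yields many such distributions in a common Euclidean geometry.

**Lemma 4.** *Suppose $d\ge2$ and $H:=H_k\ge CL^4$. Then there are*

- *a set $A_0\subseteq A$ with $\ln|A_0|=O(dL)$, and distributions $q_1,\dots,q_n$ on $A_0$ with $n\le d$,*
- *a linear map $F$, matrices $G_i\succeq0$, and numbers $\rho,\beta>0$,*

*such that*
$$\sum_iG_i\preceq I,\qquad n\rho\ge ck/L^5,\qquad\rho/\beta\ge cH/L^3,$$
*and the following hold for each $i$.*

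(a) *For all $b$, $\ \mathbb E_{q_i}e^{\langle b,FX\rangle}\le e^{\beta b^\top G_ib/2}$.*

(b) *For all $q$ on $A_0$ and $0\preceq\Pi\preceq I$, $\ \mathbb E_q|FX|_\Pi^2\le4\beta\,\mathrm{KL}(q\|q_i)+2\,\mathrm{tr}(\Pi G_i)$.*

(c) *$\Pr_{q_i}\big(|FX|^2\notin[\rho/4,8\rho]\big)\le2e^{-\rho/(6\beta)}$.*

*Proof.* See Appendix A.2. ∎

### 5.2 Hiding an Action among Decoys

The hard subset is a random sample from the clusters. The reward vector contains one signal per cluster and a Gaussian mask. Only one signal points to an available action. By (b), the learner can investigate few signals closely. The random sampling prevents it from telling beforehand which one matters.

**Theorem 5.** *For every action set and all $T\ge d\ge2$,*
$$R_T^{\rm her}(A)\ge c\,\frac{\min\{T,\Gamma(A)\sqrt T\}}{\ln^4T}.$$

*Proof.* See Appendix A.3. ∎

Together, the two theorems give the main result.

**Corollary 6.** *Let $T\ge d\ge2$. In every environment, the regret of Algorithm 1 on $A$ is $O(R_T^{\rm her}(A)\ln^8T)$. Moreover, the following four quantities agree up to a factor $O(\ln^8T)$:*

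1. *$\sup_{A'\subseteq A}R^{\rm sto}_T(A')$;*
2. *$\sup_{A'\subseteq A}R^{\rm adv}_T(A')$;*
3. *the worst regret of Algorithm 1 when run on a subset of $A$;*
4. *$\min\{T,\sqrt T\sup_{A'\subseteq A}\Gamma(A')\}$.*

*Proof.* Each of the first two quantities is at most the next. Theorem 2 and the trivial bound $2T$ bound the third by $O(L^4)$ times the fourth. Theorem 5, applied to subsets, bounds the fourth by $O(L^4)$ times the first. Subsets of rank one have $\Gamma=O(\sqrt L)$ and are covered by (8) below. ∎

## 6 Networks and the Role of Subsets

For $A\subseteq\{0,1\}^m$, define the concave program
$$\Phi(A)=\max_{z\in\mathrm{conv}A}\sum_{e=1}^m\sqrt{z_e}.$$
Call $A$ a *packing family* if it is closed under changing ones to zeros. Examples are the matchings of any graph, the common independent sets of matroids, and interference-free link schedules.

**Theorem 7.** *Every $A\subseteq\{0,1\}^m$ has $\Gamma(A)=O(\Phi(A)\sqrt{\ln(m+1)})$. Every packing family has*
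$$R^{\rm adv}_T(A)=\tilde\Theta\big(\min\{T,\Phi(A)\sqrt T\}\big),$$
*and Algorithm 1 attains this rate.*

*Proof.* See Appendix A.4. ∎

For a routing example, join $n$ pairs of parallel links in series, followed by one bundle of $n^2$ parallel links. Then $\sqrt{d\ln|A|}=\Theta(n^{3/2})$, whereas $\Phi=\Theta(n)$. Algorithm 1 gains this factor without being told the topology.

In general, an oracle-efficient algorithm cannot compete with the minimax regret of $A$ itself. A set may contain excellent exploration actions that the oracle almost never reveals.

**Proposition 8.** *Let $d$ be large, $T=d^2$ and $Q\ge d$. Consider any algorithm that accesses its action set only through at most $Q$ oracle calls. There is a set $A\subset\mathbb R^d$ on which its stochastic regret is $\Omega(T)$, although $R^{\rm sto}_T(A)=O(T^{5/6}\ln^{1/3}Q)$.*

*Proof.* See Appendix A.5. ∎

## 7 Related Works

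Routing with end-to-end feedback goes back to [AK04]. The standard general rates are due to [DHK07, BCK12], and [HK16] gives an efficient $\tilde O(d\sqrt T)$ algorithm. For acyclic networks, [MFJ+25] efficiently obtains $\tilde O(\sqrt{|E|T\ln|A|})$ with high probability. In the stochastic model, [Gop26] obtains $O(d\sqrt T)$ with a linear optimization oracle.

The closest algorithm is that of Wei [Wei26]. Its regret is $\tilde O(d^{5/4}\sqrt T)$ with an oracle alone, and $\tilde O(d\sqrt T)$ given an optimal design. We also use the smoothing potential of [ALST14] and the entropy bound on selection bias of [RZ16].

Geometry-dependent upper bounds for stochastic bandits appear in [WKJ21], and lower bounds for $\ell_p$ balls in [BG23]. Under full information, [SST11, GSJ24] give near-optimal regularizers for general symmetric sets. The construction in [GSJ24] takes exponential time.

Our benchmark is modeled on hereditary discrepancy, for which Bansal [Ban10] gave an efficient guarantee of the same form. Lemma 3 is in the spirit of low-entropy decompositions of measures [Eld20]. The masked signals resemble those in query lower bounds for principal component analysis [SER18]. The random subset is used as in soft covering [Wyn75].

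## 8 Conclusion

Quotient entropy determines the hereditary regret of every linear bandit, stochastic or adversarial, and linear optimization suffices to attain it. Our guarantees concern expected worst case regret. We have not optimized the logarithms or the large polynomial running time. It remains open to add matching gap-dependent guarantees, and to characterize $R^{\rm sto}_T(A)$ without passing to subsets.

## A Proofs

### A.1 Proof of Theorem 2

**1. Running time.** At every step, $V\succeq I/T$, $\Delta\preceq V^{-1}\preceq TI$, and $\mathrm{tr}(\Sigma^{-1}\Delta)\le\varepsilon$. A virtual step raises $\ln\det\Sigma$ by at least $\varepsilon/2$. So the number $\nu$ of virtual steps taken at any moment satisfies
$$\nu\le2T\ell^3\ln\big(1+(T+\nu)T^3\big).$$
For large $C_0$, this fails at $\nu=T\ell^4$. Hence there are at most $2T\ell^4$ steps, and always
$$T^{-2}I\preceq\Sigma\preceq3T^2\ell^4I.\tag{2}$$

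To obtain (1), minimize the convex function $q\mapsto f$. Its partial derivative at $a$ is $-\kappa s(a)$, where $s(a)=|V^{-1}a|^2_{\Sigma^{-1}}$. Also $\kappa\,\mathbb E_qs\le\mathbb E_ps=f$. Thus (1) holds once the duality gap $\kappa(\max s-\mathbb E_qs)$ is at most $f$.

By (2), $1/f$ and the curvature of $f$ are polynomially bounded. Within $i$ iterations, Frank–Wolfe finds a point with gap $O(\text{curvature}/i)$ [Jag13]. So polynomially many iterations suffice.

**2. Sampling error.** At a given step, let $X$ be the oracle's answer at $w+Z$, where $Z\sim N(0,\Sigma)$. By Hoeffding's inequality, outside an event of probability $T^{O(1)}e^{-\ell}$, the first and second moments of $\hat p$ match those of $X$ entrywise within $T^{-2}$ at all steps. In that case,
$$\mathbb EXX^\top\preceq2V,\qquad\langle\theta,\mathbb EX-\mathbb E_pa\rangle\le4\kappa+1/T\quad\text{for admissible }\theta.\tag{3}$$
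The terms to which we apply (3) are polynomially bounded, so the exceptional event costs $O(1)$.

**3. The potential.** Let
$$\Psi_0(w)=\max_{a\in A}\langle w,a\rangle,\qquad\Psi(w,\Sigma)=\mathbb E\Psi_0(w+Z),\qquad\gamma=\Sigma^{-1}Z.$$
Differentiating in $w$ gives $\nabla\Psi=\mathbb EX$ and
$$0\preceq\nabla^2\Psi=\mathbb E[X\gamma^\top]\preceq T^2I.$$

Let $\varphi$ be the density of $Z$, and suppose $|v|^2_{\Sigma^{-1}}\le1/\ell$. Distinguishing whether $z^\top\Sigma^{-1}v\le1$, we get
$$\varphi(z-v)\le e\,\varphi(z)+e^{1-\ell/2}\varphi(z-\ell v).$$
Convolving the convex function $\Psi_0$ with a nonnegative kernel preserves convexity. Applied to the difference of the two sides, this gives
$$\nabla^2\Psi(w+v,\Sigma)\preceq e\,\nabla^2\Psi(w,\Sigma)+e^{1-\ell/2}T^2I.\tag{4}$$

Let $\hat\theta=V^{-1}ay$ in a played round and $\hat\theta=0$ in a virtual step. The potential after the step is $\mathbb E_\zeta\Psi(w+v,\Sigma)$, where $v=\hat\theta+\zeta$ and $\zeta\sim N(0,\Delta)$ is independent.

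Condition on everything before the draw of $a$. Then $\mathbb Evv^\top\preceq3\Delta$ and $\mathbb E|v|^4\le T^{O(1)}$. By (1), $|\hat\theta|^2_{\Sigma^{-1}}\le2y^2/\ell^3$. Moreover $\mathbb E|\zeta|^2_{\Sigma^{-1}}\le\ell^{-3}$. Sub-Gaussian tails therefore give
$$\Pr\big(|v|^2_{\Sigma^{-1}}>1/\ell\big)\le e^{-\ell}.$$
By Taylor's theorem and (4), the expected increase of $\Psi$ is at most
$$\langle\mathbb EX,\mathbb E\hat\theta\rangle+5\,\mathrm{tr}(\Delta\nabla^2\Psi)+T^{O(1)}e^{-\ell/2}.$$

In round $t$ we have $\mathbb E\hat\theta=\theta_t$. Initially $\Psi\le1$, and always $\Psi(w,\Sigma)\ge\langle w,x\rangle$ for $x\in A$. Summing and using (3),
$$\text{regret}\le5\,\mathbb E\sum_{\rm steps}\mathrm{tr}(\Delta\nabla^2\Psi)+4d+O(1).\tag{5}$$
We now bound this sum on every run satisfying (3).

**4. Splitting the perturbation.** Let $J=\lfloor\log_2d\rfloor$. For $0\le j\le J$, let $U_j$ be the sum of subspaces attaining $H_1,H_2,H_4,\dots,H_{2^j}$. Put $U_{J+1}=\mathbb R^d$. These subspaces are nested, $U_0=\{0\}$, and
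$$\dim U_{j+1}\le2^{j+2},\qquad\ln\mathcal N(A/U_j)\le\Gamma^2/2^j.$$

Fix a step. The vector $\gamma$ is a standard Gaussian for the inner product $u^\top\Sigma v$. In this inner product, let $\gamma_j$ be its projection on the orthogonal complement of $U_j$ in $U_{j+1}$. Write $P_j=\mathrm{Cov}(\gamma_j)$. The $\gamma_j$ are independent, the functional $\Sigma\gamma_j$ vanishes on $U_j$, and
$$\mathrm{tr}(\Delta\nabla^2\Psi)=\sum_{j=0}^J\mathbb E\langle X,\Delta\gamma_j\rangle.$$

Fix $j$. Partition $A$ into at most $\mathcal N(A/U_j)$ cells according to a minimal cover. Let $\mathcal G$ be generated by the cell of $X$ and by $(\gamma_i)_{i\ne j}$. Put $\bar X=\mathbb E[X\mid\mathcal G]$.

Write $\gamma_j=P_j^{1/2}\xi$, with $\xi$ standard Gaussian on the range of $P_j$. A law with mean $m$ has relative entropy at least $|m|^2/2$ from the standard Gaussian. The mutual information between $\xi$ and $\mathcal G$ is at most the entropy of the cell. Hence
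$$\mathbb E\,\big|\mathbb E[\xi\mid\mathcal G]\big|^2\le2\Gamma^2/2^j.$$
By (3), $\Delta\,\mathbb E[XX^\top]\Delta\preceq2\Delta$. Cauchy–Schwarz now gives
$$\mathbb E\langle\bar X,\Delta\gamma_j\rangle=\mathbb E\big\langle P_j^{1/2}\Delta X,\mathbb E[\xi\mid\mathcal G]\big\rangle\le2\Gamma\sqrt{2^{-j}\,\mathrm{tr}(P_j\Delta)}.\tag{6}$$

**5. Replacing $X$ by $\bar X$.** Let $(Z',X')$ be a conditionally independent copy of $(Z,X)$ given $\mathcal G$. Then $Z-Z'$ vanishes on $U_j$, and $X-X'\in U_j+2\delta B_A$. By optimality of $X$ and $X'$,
$$0\le\omega:=\langle w+Z,X-X'\rangle\le\langle Z-Z',X-X'\rangle\le4\sqrt d\,\delta\,|Z-Z'|.$$
So $\mathbb E\omega=O(\delta T^3)$ by (2).

For a coordinate $i$ and $r>0$, testing the maxima at $X$ and $X'$ gives
$$r|X_i-X_i'|\le\Psi_0(w+Z+re_i)+\Psi_0(w+Z-re_i)-2\Psi_0(w+Z)+\omega.$$
The right side has expectation at most $r^2T^2+O(\delta T^3)$. Take $r=\sqrt{\delta T}$ and use $|X_i-X_i'|\le4$. Then
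$$\mathbb E|X-\bar X|^2\le\mathbb E|X-X'|^2=O(\delta^{1/2}T^{7/2}).$$
Since $\mathbb E|\Delta\gamma_j|^2\le T^5$, it follows that
$$\mathbb E\langle X-\bar X,\Delta\gamma_j\rangle=O(\delta^{1/4}T^{17/4})=O(T^{-7/4}).$$
These errors sum to $O(1)$ over all steps and all $j$.

**6. Summation.** Let the columns of $B$ be a basis of $U_{j+1}$. Then $P_j\preceq B(B^\top\Sigma B)^{-1}B^\top\preceq\Sigma^{-1}$. Since $\mathrm{tr}(\Sigma^{-1}\Delta)\le1$,
$$\mathrm{tr}(P_j\Delta)\le2\ln\frac{\det B^\top(\Sigma+\Delta)B}{\det B^\top\Sigma B}.$$
By (2), the sum over steps is $O(2^jL)$. Cauchy–Schwarz bounds the sum of (6) over steps by $O(\Gamma\sqrt{T\ell^4L})$. Summing over the $O(L)$ values of $j$ and using (5) proves the theorem, because $d\le\Gamma\sqrt T$. ∎

### A.2 Proof of Lemma 4

**1. A stable scale.** Let $A_0\subseteq A$ be a Euclidean $T^{-25}/4$-net with $\ln|A_0|=O(dL)$. Let $\dim U<k$. A maximal subset of $A$ with no difference in $U+\delta B_A$ gives a cover, so it has at least $e^H$ points. Moving these to $A_0$ gives $e^H$ points whose projections on $U^\perp$ are $T^{-26}$-separated.

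Write $D(q;U,\sigma)$ for $D(q)$ computed after projection on $U^\perp$. Let $J=\lceil C_1L\rceil$ for a large constant $C_1$, and put
$$h_0=\frac H{4J},\qquad\sigma_j=T^{-29-J+j}.$$
For $0\le j\le J$, define
$$\Lambda_j=\inf_{\dim U\le jk/(2J)}\ \sup_p\ \min_{q:\,\mathrm{KL}(q\|p)\le jh_0}D(q;U,\sigma_j),$$
where $p,q$ range over distributions on $A_0$.

We claim that $\Lambda_j\ge H/4$. Take $p$ uniform on the $e^H$ separated points. Any feasible $q$ has entropy at least $3H/4$. From the projection of $X\sim q$ plus $N(0,\sigma_j^2I)$ noise, one recovers $X$ with error probability at most $1/8$. The mutual information of this channel is at most $D(q;U,\sigma_j)$, since Gaussians maximize entropy. Fano's inequality proves the claim.

Also $\Lambda_0=O(dJL)<2^J$. Hence some $j<J$ has $\Lambda_{j+1}\ge\Lambda_j/2$. Put
$$\Lambda=\Lambda_j,\qquad\sigma=\sigma_j,\qquad\beta=2\Lambda/h_0.$$
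Fix a subspace $U$ whose value in the definition of $\Lambda_j$ is at most $2\Lambda$. From now on, project all actions on $U^\perp$ and work in that space.

**2. Extracting clusters.** Let $W\subseteq U^\perp$ have dimension at most $k/(2J)$. By the definition of $\Lambda_{j+1}$, some $p$ satisfies
$$D(q;U+W,T\sigma)\ge\Lambda/4\quad\text{whenever }\mathrm{KL}(q\|p)\le(j+1)h_0.$$
Let $q$ minimize $D(q;U,\sigma)+\beta\,\mathrm{KL}(q\|p)$. By the choice of $U$, the minimum is at most $2\Lambda+\beta jh_0=\beta(j+1)h_0$. Therefore
$$D(q;U,\sigma)\le2J\Lambda,\qquad D(q;U+W,T\sigma)\ge\Lambda/4.$$
In particular, $C_q$ has at most $6J\Lambda$ eigenvalues above $\sigma^2$.

Start with $W_0=\{0\}$. Obtain $q_i$ by applying this construction to $W_{i-1}$. Obtain $W_i$ by adding to $W_{i-1}$ the eigenvectors of $C_{q_i}$ with eigenvalue above $\sigma^2$. This produces
$$n_0=1+\lfloor k/(12J^2\Lambda)\rfloor\le d$$
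clusters.

**3. A common geometry.** Put
$$S_i=C_{q_i}+\sigma^2I,\qquad\Omega_i=T^2\sigma^2I+\sum_{l\le i}S_l,\qquad\Omega=\Omega_{n_0}.$$
The compression of $\Omega_{i-1}$ to $W_{i-1}^\perp$ is at most $(T^2+2d)\sigma^2I\preceq2T^2\sigma^2I$. So $\Omega_{i-1}^{-1}$ dominates $(2T^2\sigma^2)^{-1}$ times the projection on $W_{i-1}^\perp$. Using $\ln(1+x/2)\ge\frac12\ln(1+x)$, we get
$$\ln\det\Omega_i-\ln\det\Omega_{i-1}\ge D(q_i;U+W_{i-1},T\sigma)\ge\Lambda/4.$$
Each eigenvalue $x$ of $\sum_iS_i/(T\sigma)^2$ is at most $e^{O(L^2)}$. Hence $\ln(1+x)\le O(L^2)\,x/(1+x)$, and
$$\sum_i\mathrm{tr}(\Omega^{-1}S_i)\ge cn_0\Lambda/L^2.$$
On the other hand, each term is at most
$$\mathrm{tr}(S_i^{-1}C_{q_i})+d/T^2\le2D(q_i;U,\sigma)+1\le5J\Lambda.$$

Let $F$ apply $\Omega^{-1/2}$ and then project orthogonally to the $n_0$ vectors $\Omega^{-1/2}m_{q_i}$. Put $G_i=FS_iF^\top$. Then
$$Fm_{q_i}=0,\qquad\sum_iG_i\preceq I,\qquad\sigma^2\,\mathrm{tr}(FF^\top)\le1.$$
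The projection removes at most $n_0$ from the total trace. Since $\Lambda\ge H/4\ge CL^4/4$, the average of $\mathrm{tr}\,G_i$ is still at least $c\Lambda/L^2$.

Discard clusters whose trace is below half the average. The rest fall into $O(L)$ dyadic ranges. Keep the range $[\rho,2\rho]$ with the largest total trace, and let $n$ be its number of clusters. Then $\rho\ge c\Lambda/L^2$, so
$$\rho/\beta\ge cH/L^3,\qquad n\rho\ge cn_0\Lambda/L^3\ge ck/L^5.$$

**4. Properties (a)–(c).** Let $\psi(u)=\langle b,u\rangle+u^\top Mu$ with $M$ symmetric. Lemma 3 and the Donsker–Varadhan inequality give, for every $q$,
$$\mathbb E_q\psi(FX)+\sigma^2\,\mathrm{tr}(MFF^\top)\le\beta\,\mathrm{KL}(q\|q_i)+\ln\mathbb E_{u\sim N(0,G_i)}e^{\psi(u)}.\tag{7}$$

For (a), take $M=0$, optimize over $q$, and rescale $b$.

For (b), take $b=0$ and $M=\Pi/4$. Use $-\ln(1-x/2)\le x$ on $[0,1]$.

For (c), first apply (b) with $\Pi=I$ to $q_i$ conditioned on $|FX|^2>8\rho$. This bounds the probability of that event by $e^{-\rho/\beta}$. Next, let $\pi=\Pr_{q_i}(|FX|^2<\rho/4)$. Apply (7) with $\psi(u)=-|u|^2/2$ to $q_i$ conditioned on this event:
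$$-\rho/8-1/2\le\beta\ln(1/\pi)-\rho/3.$$
Since $\rho\ge12$, we get $\pi\le e^{-\rho/(6\beta)}$. ∎

### A.3 Proof of Theorem 5

The subset $\{e_1,\dots,e_d\}$ is a $d$-armed bandit. With unit Gaussian noise and means in $[0,1]$, Theorem 15.2 of [LS20] gives
$$R^{\rm her}_T(A)\ge\sqrt{(d-1)T}/27.\tag{8}$$
Let $k$ attain $\Gamma$, and put $H=H_k$. If $H\le CL^4$, then (8) suffices. Otherwise apply Lemma 4 and set
$$h=10^{-6}\rho/\beta,\qquad N=\lceil e^{6h}\rceil,\qquad\lambda=\min\Big\{\sqrt{\frac{nh}{3200\rho T}},\ \frac1{9\rho}\Big\}.$$
By taking $C$ large, we may assume that $h/L$ exceeds any given constant.

**1. The experiments.** Draw a *codebook* of independent words $x_{i,l}\sim q_i$, for $i\le n$ and $l\le N$. Call it *regular* if every word has $|Fx_{i,l}|^2\in[\rho/4,8\rho]$.

For each regular codebook, fix an arbitrary algorithm for its set of words. Label each played action by a position $(i,l)$ using a fixed rule. For an irregular codebook, use a fictitious algorithm that always plays $0$. We show that one of the genuine algorithms has regret at least $T\lambda\rho/10$ for some admissible $\theta$.

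Let $g\sim N(0,4\beta I)$ be independent of everything else, and put
$$\theta=\lambda F^\top\Big(g+\sum_iY_i\Big).$$
We compare three laws.

- Under $\mathbb P$, $Y_i=FX_i$, where the $X_i\sim q_i$ are independent of each other and of the codebook.
- $\mathbb P_i$ is the same, except that $X_i=x_{i,l_*}$ for a uniform hidden index $l_*$.
- $\mathbb P_i^0$ is the same as $\mathbb P$, except that $Y_i=0$.

**2. Some signal is barely investigated.** Put
$$b_t=\lambda Fa_t,\qquad V_t=\sum_{s\le t}b_sb_s^\top,\qquad M_t=V_t(I+4\beta V_t)^{-1}.$$
Condition on the $Y$'s and integrate out $g$. Given the past and $a_t$, the observation $y_t$ is Gaussian. Its mean depends on $Y_i$ through $\langle u_t,Y_i\rangle$, and its variance is $v_t$, where
$$u_t=(I+4\beta V_{t-1})^{-1}b_t,\qquad v_t=1+4\beta\langle b_t,u_t\rangle.$$
The Sherman–Morrison formula gives
$$M_t-M_{t-1}=u_tu_t^\top/v_t.\tag{9}$$

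Let $K_i=\frac12\mathbb E|Y_i|^2_{M_T}$ under $\mathbb P$. By (9), this is the expected relative entropy between the law of the transcript given $Y_i$ and its law with $Y_i=0$. So $K_i$ bounds the mutual information between $X_i$ and the transcript, given the codebook and the other signals.

Apply (b) to the posterior of $X_i$ given these variables and the transcript, with $\Pi=4\beta M_T\preceq I$. Averaging gives
$$8\beta K_i\le4\beta K_i+8\beta\,\mathbb E\,\mathrm{tr}(M_TG_i).$$
Therefore $\sum_iK_i\le2\,\mathbb E\,\mathrm{tr}V_T\le16\lambda^2\rho T$. Fix $i$ with $K_i\le h/200$. By Markov's inequality,
$$\mathbb P\big(|Y_i|^2_{M_T}>h\big)\le0.01.\tag{10}$$

**3. The same holds when that signal is available.** For $x\in A_0$, let $\tau_x$ be the first $t\le T$ with $|Fx|^2_{M_t}>h$, or $\infty$ if there is none. Whether $\tau_x=t$ is determined before $y_t$ is seen.

Let $\mathcal L(x)$ be the likelihood ratio of $Y_i=Fx$ against $Y_i=0$, given the other signals, for the observations strictly before $\tau_x$. By (9), the squared standardized mean shifts of these observations sum to at most $h$. So, conditionally on the codebook,
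$$\mathbb E_i^0\mathcal L(x)^2\le e^h.$$
Put $\chi(x)=\mathcal L(x)\mathbf 1\{\tau_x\le T\}$. Changing measure gives
$$\mathbb P_i(\tau_{X_i}\le T)=\mathbb E_i^0\frac1N\sum_l\chi(x_{i,l}),\qquad\mathbb P(\tau_{X_i}\le T)=\mathbb E_i^0\,\mathbb E_{x\sim q_i}\chi(x).$$
Truncating $\chi$ at $e^{2h}$ lowers the first expression by at most $e^{-h}$.

Under $\mathbb P_i^0$, condition on $g$, the noise and the other signals. These are independent of the codebook. The function $\chi$ is now determined by the action sequence. It therefore belongs to a fixed family of at most $(|A_0|+1)^T$ functions.

By Hoeffding's maximal inequality, the expected largest excess of the sample mean over the true mean in the truncated family is at most
$$e^{2h}\sqrt{T\ln(|A_0|+1)/N}\le0.01.$$
Together with (10), this gives $\mathbb P_i(\tau_{X_i}\le T)\le0.03$.

At most $T$ positions are ever played. Changing measure again and using Cauchy–Schwarz,
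$$\mathbb P_i\big((i,l_*)\text{ is played},\ \tau_{X_i}=\infty\big)\le\sqrt{e^hT/N}\le0.01.$$
So with $\mathbb P_i$-probability at least $0.96$, position $(i,l_*)$ is never played.

**4. The missed action is the best.** Under $\mathbb P_i$, given $l_*$, every other word is independent of $\theta$. By (a), the vector $g+\sum_jY_j$ is sub-Gaussian with variance proxy $5\beta I$. For a word $x$ with $|Fx|^2\le8\rho$, this gives
$$\Pr\big(|\langle\theta,x\rangle|>\lambda\rho/16\big)\le2e^{-\rho/(20480\beta)}\le2e^{-8h}.$$
The same bound holds for $\langle\theta,X_i\rangle-\lambda|Y_i|^2$, conditionally on any $X_i$ with $|Y_i|^2\le8\rho$.

By (c) and a union bound over the $nN$ words, the following hold with probability at least $0.99$:

- the codebook is regular;
- $X_i$ has reward between $3\lambda\rho/16$ and $9\lambda\rho\le1$;
- all other positions have rewards in $[-\lambda\rho/16,\lambda\rho/16]$.

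Thus, with probability at least $0.95$, the codebook is regular, $\theta$ is admissible for it, and every round loses at least $\lambda\rho/8$. Stochastic regret is nonnegative. So some regular codebook and some admissible $\theta$ give expected regret at least $T\lambda\rho/10$.

Finally,
$$T\lambda\rho\ge c\min\{T,\sqrt{n\rho hT}\},\qquad n\rho h\ge ckH/L^8\ge c'\Gamma^2/L^8. \qquad∎$$

### A.4 Proof of Theorem 7

**1. Upper bound.** Delete unused coordinates, and let $z$ attain $\Phi$. All $z_e$ are positive, and first-order optimality gives
$$\sum_e x_e/\sqrt{z_e}\le\Phi\quad\text{for all }x\in A.\tag{11}$$
In particular $\sqrt{z_e}\ge1/\Phi$, so $\Phi^2\ge m\ge d$.

Given $k$, remove the $k-1$ coordinates with the largest $z_e$. The others satisfy $\sqrt{z_e}\le\Phi/k$. By (11), each action uses at most $\Phi^2/k$ of them. Actions that agree on these remaining coordinates differ by an element of a fixed subspace of $\mathrm{span}\,A$ of dimension below $k$. Hence
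$$H_k\le(\Phi^2/k)\ln(m+1).$$
This bounds $\Gamma$, and Theorem 2 bounds the regret.

**2. Lower bound.** Let $A$ be a packing family and fix a learner. Draw $s\in\{\pm1\}^m$ uniformly. Given the learner's history before round $t$, let $\hat s_t$ be the mean of $s$ and let $\bar a_t$ be the mean of $a_t$. Put
$$r_t=\frac{z+\bar a_t}2,\qquad\alpha=\frac14\min\{T^{-1/2},\Phi^{-1}\},\qquad\theta_{t,e}=\alpha\,\frac{s_e-\hat s_{t,e}}{\sqrt{r_{t,e}}}.$$
By (11), $\theta_t$ is admissible. The learner's expected reward is zero.

The expected relative entropy between transcripts with $s_e$ unchanged and flipped is at most
$$\sum_t2\alpha^2\,\mathbb E[a_{t,e}/r_{t,e}]\le4\alpha^2T\le1/4.$$
This bounds the mutual information between $s_e$ and the history. By Pinsker's inequality, $v_{t,e}=1-\hat s_{t,e}^2$ therefore has mean at least $1/2$.

Draw an independent action with mean $z$, and set its coordinates with $s_e=-1$ to zero. The result $x_*$ lies in $A$. Since $\sum_e\sqrt{r_{t,e}}\le\Phi$, Cauchy–Schwarz and Jensen's inequality give
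$$\mathbb E\langle\theta_t,x_*\rangle=\frac\alpha2\,\mathbb E\sum_e\frac{z_ev_{t,e}}{\sqrt{r_{t,e}}}\ge\frac\alpha{2\Phi}\Big(\sum_e\sqrt{z_e}\,\mathbb E\sqrt{v_{t,e}}\Big)^2\ge\frac{\alpha\Phi}8.$$
Some fixed $s$ and $x_*$ therefore give regret at least $\min\{T,\Phi\sqrt T\}/32$. ∎

### A.5 Proof of Proposition 8

Let $v_1,\dots,v_d$ be a uniformly random orthonormal basis, and put $R^2=d/(8\ln Q)$. Let $A$ be the unit ball together with the points $Rv_1,\dots,Rv_d$. For any fixed $w\ne0$, spherical concentration gives
$$\Pr\big(\max_iR|\langle w,v_i\rangle|\ge|w|\big)\le2dQ^{-4}.$$

Run the given algorithm on the unit ball alone. By Theorem 24.2 of [LS20], some $\theta$ with $|\theta|^2=d^2/(48T)$ forces regret at least $d\sqrt T/(16\sqrt3)=\Omega(T)$.

Apply the concentration bound to $\theta$ and to the at most $Q$ queries of this run. With probability $1-o(1)$, $\theta$ is admissible for $A$ and the run on $A$ is identical to the run on the ball. So some basis gives regret $\Omega(T)$ on $A$ with an admissible $\theta$.

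A learner that knows $A$ can play each $Rv_i$ exactly $n=\lceil d^{2/3}\ln^{1/3}Q\rceil$ times. The resulting estimate of $\theta$ has expected uniform error $O(\sqrt{\ln Q/n})$ over $A$. Committing to the estimated best action gives regret
$$O\big(dn+T\sqrt{\ln Q/n}\big)=O(T^{5/6}\ln^{1/3}Q). \qquad∎$$
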